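# On the Widest Low-Sidelobe Window of Constant Modulus Probing Signals for MIMO Radar

Claude

*Autonomous unpublished manuscript*

**Abstract**

The design of constant modulus probing signals for MIMO radar is usually posed as a compromise between matching a beam pattern and suppressing the correlation sidelobes at $K$ directions over $d$ lags. In this paper, we determine when the compromise is necessary, as the signal length $L$ grows with the array and the directions fixed. Let $\mathbf R$ be any covariance matrix that constant modulus signals can approach, and suppose its rank on the $K$ directions is $r\ge2$. Let $\sigma$ be the largest fraction of time for which a signal with this covariance can null all $K$ directions. We prove that $\mathbf R$ can be approached with total sidelobe energy $o(L^2)$ when $d/L$ is fixed below

$$\frac1r+\frac{\sigma}{r(r-1)},$$

and that it cannot when $d/L$ is fixed above this value. The result holds for continuous phases and for every PSK alphabet with at least three symbols. In particular, any fixed ratio $d/L<1/K$ costs asymptotically nothing in the beam pattern. We also find the least asymptotic sidelobe energy when all lags are counted. The results are limit theorems and come with no convergence rate.

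**Index Terms**

MIMO radar, Beam pattern, Constant modulus probing signal, Aperiodic auto-/cross-correlation, Low correlation zone.

## I. INTRODUCTION

A collocated multiple-input multiple-output (MIMO) radar shapes its beam by correlating the signals of its $M$ antennas. The same signals must separate the echoes of different targets, which calls for small correlations at nonzero delays. They must also have constant modulus, and often a PSK alphabet, to suit the transmitter. A basic question is how far these requirements conflict.

Earlier work falls into three groups: (1) numerical design for a desired beam pattern; (2) bounds and constructions for sequence sets with a low correlation zone; (3) single sequences with flat spectra.

In the first group, Fuhrmann and San Antonio [1] and Stoica, Li and Xie [2] designed the covariance matrix. In [3], Li, Stoica and Zheng synthesized constant modulus signals by a cyclic algorithm, and in [4], Ahmed et al. treated finite alphabets. In [5], Wang, Wang, Liu and Luo combined the beam pattern error and the sidelobes at $K$ directions in one quartic objective and minimized it by a quasi-Newton method. In [6], Wang and Wang gave an ADMM algorithm for this model that converges to stationary points. These works do not identify the optimal value of the joint problem.

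In the second group, dimension arguments going back to Welch [7] limit the zone of $K$ orthogonal sequences to about $L/K$ lags [8]. Aperiodic bounds and asymptotically optimal sets are given in [9], [10]. These sets have low cross-correlation at lag zero, and they do not address a prescribed covariance.

In the third group, Kahane [11] constructed ultraflat polynomials with unimodular coefficients. Recent preprints of OpenAI [12]-[14] do so with binary coefficients and obtain unbounded merit factors. This is the setting of one antenna.

This paper determines, for the model of [5] and every feasible covariance, the widest window in which the sidelobe energy can be made negligible. The difficulty is that a prescribed covariance can force the signal to use many different antenna phase patterns. For a PSK alphabet with at least three symbols, a generic feasible covariance needs at least $M^2-M+1$ of them. Giving each pattern its own chirp pulse protects only a window as long as the shortest pulse, which is $O(L/M^2)$. We show that the number of patterns is irrelevant and that the dimension bound is attained. To our knowledge, no matching construction and converse were known for a general covariance.

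The construction builds on the method of [12], [13]. From there we take the sampling of an auxiliary polynomial along quadratic phases, the idea of a recursion that produces non-parallel frequencies, the use of directions orthogonal to a single frequency, and random frequency slots over a prime field. That method controls the magnitude of a scalar spectrum. Here the spectra are vectors, and $r$ pulses must be nearly orthonormal at most frequencies, as in a family of complementary sets [15]. We achieve this by coupling the pulses through a random unitary matrix and packing them against one common labeling of the band. The packing uses combs built from Gauss sums, in place of the coefficient spreading and hypergraph matching of [12], [13]. No result of [12]-[14] is assumed.

## II. PROBLEM FORMULATION AND ANALYSIS

### A. System parameters

Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\mathbb T=\mathbb R/\mathbb Z$. Vectors and matrices carry the Euclidean and Frobenius norms, and $\|\cdot\|_p$ is the $L^p$ norm on a torus. The alphabet $\mathcal U$ is either the unit circle or the set of $Q$-th roots of unity with $Q\ge3$.

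A probing signal is a matrix $\mathbf X\in\mathcal U^{L\times M}$ with rows $\mathbf x_1,\dots,\mathbf x_L$. We put $\mathbf x_n=\mathbf 0$ for all other $n$. The matrix $\mathbf A=[\mathbf a_{\theta_1}\cdots\mathbf a_{\theta_K}]\in\mathbb C^{M\times K}$ holds the steering vectors of the $K$ directions. The array geometry is arbitrary, and $M$, $\mathbf A$ and $\mathcal U$ are fixed throughout. Define

$$\mathbf R(\mathbf X)=\frac1L\mathbf X^H\mathbf X,\qquad \mathbf C_\ell=\frac1L\sum_n(\mathbf x_n\mathbf A)^H(\mathbf x_{n+\ell}\mathbf A),\qquad J_d(\mathbf X)=\sum_{0<|\ell|\le d}\|\mathbf C_\ell\|^2. \tag{1}$$

The normalized beam pattern is $\mathbf a_\theta^H\mathbf R(\mathbf X)\mathbf a_\theta$. The number $J_d$ is the total auto-/cross-correlation sidelobe energy in the window, divided by $L^2$. We allow $d$ to be any positive real number.

A sequence of probing signals *realizes* $\mathbf R$ if $L\to\infty$ and $\mathbf R(\mathbf X)\to\mathbf R$. The matrices that can be realized form the compact convex set

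$$\mathcal C=\operatorname{conv}\{\mathbf x^H\mathbf x:\mathbf x\in\mathcal U^M\},$$

known as the complex cut polytope [16]. A probability measure $\mu$ on the rows $\mathcal U^M$ *represents* $\mathbf R$ if $\int\mathbf x^H\mathbf x\,d\mu=\mathbf R$. A row is *silent* if $\mathbf x\mathbf A=\mathbf 0$. For $\mathbf R\in\mathcal C$, put

$$\mathbf C=\mathbf A^H\mathbf R\mathbf A,\qquad r=\operatorname{rank}\mathbf C,\qquad \sigma=\max_{\mu\text{ represents }\mathbf R}\mu\{\mathbf x:\mathbf x\mathbf A=\mathbf 0\}.$$

The maximum exists by weak compactness, since the silent rows form a closed set. If $r\ge1$, then $\sigma<1$. Define

$$\delta^*(\mathbf R)=\frac1r+\frac{\sigma}{r(r-1)}\quad(r\ge2),\qquad\delta^*(\mathbf R)=\infty\quad(r\le1). \tag{2}$$

For $r\geq1$ we shall whiten the signals at the $K$ directions. Write $\mathbf C=\mathbf U\boldsymbol\Sigma\mathbf U^H$ with $\mathbf U^H\mathbf U=\mathbf I_r$ and $\boldsymbol\Sigma\succ0$. Let $\mathbf W=\mathbf A\mathbf U\boldsymbol\Sigma^{-1/2}$ and $\mathbf V=\boldsymbol\Sigma^{1/2}\mathbf U^H$. For every $\mu$ that represents $\mathbf R$,

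$$\mathbf W^H\mathbf R\mathbf W=\mathbf I_r,\qquad\mathbf V^H\mathbf V=\mathbf C,\qquad\mathbf x\mathbf A=\mathbf x\mathbf W\mathbf V\quad\mu\text{-a.e.} \tag{3}$$

The last identity holds because $\int\|\mathbf x\mathbf A(\mathbf I-\mathbf U\mathbf U^H)\|^2d\mu=0$.

### B. Model formulation

Let $p_{\rm d}$ be the desired beam pattern on a finite angle set $\Theta$, and let $w_{\rm b},w_{\rm ac},w_{\rm cc}$ be positive weights. The zero-lag part of the objective in [5] is the continuous convex function

$$b(\mathbf R)=w_{\rm b}^2\min_{\alpha\in\mathbb R}\sum_{\theta\in\Theta}\big|\alpha p_{\rm d}(\theta)-\mathbf a_\theta^H\mathbf R\mathbf a_\theta\big|^2+w_{\rm cc}^2\sum_{i\ne j}\big|\mathbf a_{\theta_i}^H\mathbf R\mathbf a_{\theta_j}\big|^2 .$$

The global minimum $f_{\min}(L,d)$ of that model, over the alphabet $\mathcal U$, is given by

$$\frac{f_{\min}(L,d)}{L^2}=\min_{\mathbf X}\Big\{b(\mathbf R(\mathbf X))+\sum_{1\le\ell\le d}\Big(w_{\rm ac}^2\sum_i|(\mathbf C_\ell)_{ii}|^2+w_{\rm cc}^2\sum_{i\ne j}|(\mathbf C_\ell)_{ij}|^2\Big)\Big\}. \tag{4}$$

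It is at least $b^*=\min_{\mathcal C}b$, the value obtained when all delayed correlations are ignored.

### C. Main results

**Theorem 1:** Let $\mathbf R\in\mathcal C$ and $\delta>0$.

(a) If $\delta<\delta^*(\mathbf R)$, there are probing signals, one of each length $L$, that realize $\mathbf R$ and satisfy $J_{\delta L}\to0$.

(b) If $\delta>\delta^*(\mathbf R)$, every sequence that realizes $\mathbf R$ has $\liminf J_{\delta L}>0$.

The next theorem describes the cost of a longer window.

**Theorem 2:** Let $\mathbf R\in\mathcal C$ and $\delta>0$.

(a) Every sequence that realizes $\mathbf R$ has $\liminf J_{L-1}\ge(\operatorname{tr}\mathbf C)^2-\|\mathbf C\|^2$. There is such a sequence, with one signal of each length, for which $J_{L-1}$ converges to this value.

(b) Suppose $\mathbf C=c\mathbf I_K$ with $c>0$. Every sequence that realizes $\mathbf R$ has

$$\liminf J_{\delta L}\ge Kc^2\Big(\frac{K\delta}{1+\delta}-1\Big).$$

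If $q\in\{1,\dots,K\}$ and $\delta<1/q$, there is such a sequence, with one signal of each length, for which $\limsup J_{\delta L}\le Kc^2(K/q-1)$.

**Corollary:** Let $\bar\delta=\sup\{\delta^*(\mathbf R):\mathbf R\in\mathcal C,\ b(\mathbf R)=b^*\}$, so that $\bar\delta\ge1/K$. Then

$$\lim_{L\to\infty}\frac{f_{\min}(L,\delta L)}{L^2}=b^*\ \text{ if }\delta<\bar\delta,\qquad\liminf_{L\to\infty}\frac{f_{\min}(L,\delta L)}{L^2}>b^*\ \text{ if }\delta>\bar\delta .$$

If $w_{\rm ac}=w_{\rm cc}=w$, then

$$\lim_{L\to\infty}\frac{f_{\min}(L,L-1)}{L^2}=\min_{\mathbf R\in\mathcal C}\Big\{b(\mathbf R)+\frac{w^2}{2}\big((\operatorname{tr}\mathbf C)^2-\|\mathbf C\|^2\big)\Big\}.$$

*Proof:* The sum over $\ell$ in (4) lies between two fixed positive multiples of $J_d$. The first claim is therefore Theorem 1(a), applied to a minimizer of $b$ with $\delta^*>\delta$. If the second failed, a subsequence of optimal signals would realize a minimizer of $b$ with $J_{\delta L}\to0$, contrary to Theorem 1(b). For equal weights the sum is $w^2J_d/2$, and the last claim follows from Theorem 2(a) and the compactness of $\mathcal C$. ∎

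### D. Analysis of long windows

We first prove the lower bounds. Throughout this subsection, $D=\lfloor d\rfloor+1$.

*Proof of the lower bounds in Theorem 2:* Form the matrix with the $L+D-1$ rows

$$L^{-1/2}(\mathbf x_n\mathbf A,\dots,\mathbf x_{n+D-1}\mathbf A),\qquad 2-D\le n\le L.$$

The Gram matrix of its columns has blocks $\mathbf C_{j-i}$. It has trace $D\operatorname{tr}\mathbf C_0$, rank at most $L+D-1$, and squared norm at most $D(\|\mathbf C_0\|^2+J_d)$. The Cauchy-Schwarz inequality for its eigenvalues gives, as in [7],

$$\|\mathbf C_0\|^2+J_d\ge\frac{D}{L+D-1}(\operatorname{tr}\mathbf C_0)^2 .$$

Taking $d=\delta L$ proves the bound in (b). Letting $d\to\infty$ for fixed $L$ proves the bound in (a). ∎

*Proof of Theorem 1(b):* Here $r\ge2$. Suppose that a sequence realizes $\mathbf R$ with $J_{\delta L}\to0$. Since $\sigma<1$, we may decrease $\delta$ so that $1/r\le\delta^*<\delta<1/(r-1)$. With $d=\delta L$, we then have $(r-1)D<L<rD$ for large $L$.

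Let $\mathbf G$ be the matrix above with $\mathbf W$ in place of $\mathbf A$. By (3),

$$\|\mathbf G^H\mathbf G-\mathbf I\|^2\le D\Big(\|\mathbf W^H\mathbf R(\mathbf X)\mathbf W-\mathbf I_r\|^2+O(J_{\delta L})\Big)=o(L).$$

Thus the eigenvalues $\beta$ of $\mathbf G\mathbf G^H$ satisfy $\sum(\beta-1)_+^2=o(L)$. By Jensen's inequality, the same holds for its diagonal entries

$$m_n=\frac1L\sum_{i=n}^{n+D-1}\|\mathbf x_i\mathbf W\|^2 .$$

Since $|m_{n+1}-m_n|=O(1/L)$, it follows that $\max_nm_n\le1+o(1)$.

Give time $i$ the mass $\|\mathbf x_i\mathbf W\|^2/L$. Any $D$ consecutive times have mass at most $1+o(1)$, and the total mass tends to $r$. For $1\le k\le r-1$, the intervals $[1,kD]$ and $(L-(r-k)D,L]$ cover $[1,L]$, and their masses add up to at most $r+o(1)$. Hence their intersection $I_k$ has mass $o(1)$. Each $I_k$ contains $rD-L$ times and lies in $((k-1)D,kD]$, so the $I_k$ are disjoint.

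Pass to a subsequence on which the empirical measure of the rows converges weakly to $\mu$, and its part coming from $\bigcup_kI_k$ converges to $\mu'\le\mu$. Then $\mu$ represents $\mathbf R$. The measure $\mu'$ has total weight $(r-1)(r\delta-1)$, and $\int\|\mathbf x\mathbf W\|^2d\mu'=0$. By (3), $\mu'$ is carried by silent rows. Therefore $\sigma\ge(r-1)(r\delta-1)$, which means $\delta\le\delta^*$. This is a contradiction. ∎

## III. CONSTRUCTING THE PROBING SIGNALS

The preceding proof suggests sending $r$ pulses separated by silent gaps. Each frequency should occur at the same relative time in every pulse, so that the correlations between pulses fall outside the window. At each frequency, the $r$ whitened spectra should form an orthonormal basis, so that the sidelobes of the individual pulses cancel.

We first build such signals with entries in $\operatorname{conv}\mathcal U$, using the notation (1) for them as well, and then round. If $\mathcal U$ is the unit circle, set $Q=3$ below.

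### A. Templates

A *template* is a trigonometric polynomial

$$\mathbf F(t)=\sum_u\mathbf f_u\,e(u\cdot t),\qquad t\in\mathbb T^m,\ m\ge2,$$

whose values are rows in $(\operatorname{conv}\mathcal U)^M$ and whose frequencies $u\in\mathbb Z^m$ are nonzero and pairwise linearly independent. Put $\mathbf R_{\mathbf F}=\sum_u\mathbf f_u^H\mathbf f_u$.

For a nonzero row $\mathbf y\in\mathbb C^r$, let $\Pi(\mathbf y)=\mathbf y^H\mathbf y/\|\mathbf y\|^2$. Let $\gamma$ be the unitarily invariant probability measure on these rank-one projectors. The *direction measure* of a family of coefficients $\mathbf f_u$ puts mass $\|\mathbf f_u\mathbf W\|^2$ at $\Pi(\mathbf f_u\mathbf W)$ for each $u$ with $\mathbf f_u\mathbf W\neq\mathbf 0$.

**Lemma 1:** Let $\mathbf R\in\mathcal C$ have $r\ge1$. There is a sequence of templates such that $\mathbf f_u\mathbf A=\mathbf f_u\mathbf W\mathbf V$ for all $u$, $\mathbf R_{\mathbf F}\to\mathbf R$, and the direction measures converge weakly to $r\gamma$.

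*Proof: Step 1: directions.* Draw $\mathbf x$ from a measure representing $\mathbf R$, and multiply it by an independent uniform $Q$-th root of unity. Since $Q\ge3$, we then have $\mathbb E\mathbf x=\mathbf 0$, $\mathbb E\mathbf x^T\mathbf x=\mathbf 0$ and $\mathbb E\mathbf x^H\mathbf x=\mathbf R$. Take independent copies $\mathbf x_0,\dots,\mathbf x_{n-1}$ and put

$$\hat{\mathbf x}_j=n^{-1/2}\sum_{i}\mathbf x_i\,e(-ij/n).$$

For $j\not\equiv j'\pmod n$, the pair $(\hat{\mathbf x}_j\mathbf W,\hat{\mathbf x}_{j'}\mathbf W)$ has the first and second moments of two independent standard circular Gaussian vectors in $\mathbb C^r$. It is a sum of independent terms of size $O(n^{-1/2})$. By the central limit theorem, it converges to that Gaussian pair along any choice of indices. Its moments of each fixed order are bounded.

Computing the mean and variance now shows that, for every continuous $\psi$,

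$$\frac1n\sum_{j=0}^{n-1}\|\hat{\mathbf x}_j\mathbf W\|^2\,\psi\big(\Pi(\hat{\mathbf x}_j\mathbf W)\big)\to r\int\psi\,d\gamma \tag{5}$$

in probability. Also $n^{-1}\sum_i\mathbf x_i^H\mathbf x_i\to\mathbf R$ in probability. Using a countable dense set of $\psi$, fix outcomes along a subsequence of $n$ for which all these limits hold and $\mathbf x_i\mathbf A=\mathbf x_i\mathbf W\mathbf V$ for all $i$.

The step function $t\mapsto\mathbf x_{\lfloor nt\rfloor}$ on $[0,1)$ has Fourier coefficients $\beta_j\hat{\mathbf x}_j$, $j\in\mathbb Z$, where $\beta_j=\sqrt n\int_0^{1/n}e(-jt)\,dt$. Parseval's identity for $e(j_0\lfloor nt\rfloor/n)$ gives $\sum_{j\equiv j_0 \,(\mathrm{mod}\ n)}|\beta_j|^2=1/n$. So the direction measure of the step function is the measure appearing on the left of (5).

Fejér means of the step function take values in $(\operatorname{conv}\mathcal U)^M$. They multiply each coefficient by a factor in $[0,1]$ that tends to one. Fejér means $\boldsymbol\Phi$ of sufficiently high order therefore have all the required properties, except the condition on the frequencies.

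*Step 2: frequencies.* We use a $Q$-ary version of the binary recursion in [12], [13]. Let $\zeta=e(1/Q)$. For $i\in\mathbb Z/Q\mathbb Z$, set $\pi_i^{(0)}=1/Q$ and

$$\pi_i^{(k)}=\pi_i^{(k-1)}\Big(1+\tfrac12c_i-\tfrac12\sum_j\pi_j^{(k-1)}c_j\Big),\qquad c_i=\cos2\pi(t_k-i/Q).$$

These are nonnegative trigonometric polynomials in $t_1,\dots,t_k$ with sum one. Put $g_k=\sum_i\pi_i^{(k)}\zeta^i$. Then $g_0=0$ and

$$g_k-g_{k-1}=\tfrac12\sum_i\pi_i^{(k-1)}(\zeta^i-g_{k-1})c_i=\tfrac14\big(1-|g_{k-1}|^2\big)e(t_k)+\tilde g_{k-1}\,e(-t_k),$$

where $\tilde g_{k-1}$ does not depend on $t_k$. Hence

$$\|g_k\|_2^2\ge\|g_{k-1}\|_2^2+\tfrac1{16}\big(1-\|g_{k-1}\|_2^2\big)^2 .$$

Since $|g_k|\le1$, this forces $\|g_k\|_2\to1$.

The formula for $g_k-g_{k-1}$ also shows that every frequency of $g_k$ is nonzero, with last nonzero coordinate $\pm1$. Adding $1/Q$ to all the variables replaces $\pi_i^{(k)}$ by $\pi_{i-1}^{(k)}$, and so multiplies $g_k$ by $\zeta$. Thus the coordinates of every frequency sum to $1$ modulo $Q$.

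Take $\mathbf F(t,t')=g_k(t)\boldsymbol\Phi(t')$. Its values lie in $(\operatorname{conv}\mathcal U)^M$. If two of its frequencies are proportional, the last nonzero $t$-coordinate forces the factor to be $\pm1$. The coordinate sum excludes $-1$, because $Q\ge3$. So $\mathbf F$ is a template. Its covariance and direction measure are those of $\boldsymbol\Phi$ multiplied by $\|g_k\|_2^2$, and we let $k\to\infty$. ∎

### B. Packing the band

Let $\Lambda\subset\mathbb Z^m$, $m\ge2$, be a nonempty finite set of nonzero, pairwise linearly independent vectors. Fix nonzero integers $\lambda_u$, $u\in\Lambda$, and an integer $S\geq1$. Fix a random vector $(u_1,\dots,u_q)\in\Lambda^q$ whose coordinates all have the same law $(p_u)$, with every $p_u>0$.

Given distinct primes $P$ and $N_u$, $u\in\Lambda$, put $N=\prod_uN_u$. For $z\in\mathbb Z^m$, the *comb* $E_u(z)\subset\mathbb T$ is the union of the open intervals, called teeth, with endpoints

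$$\frac{j}{PN}\quad\text{and}\quad\frac{j+\lambda_u}{PN},\qquad j\equiv u\cdot z\pmod{PN_u}.$$

**Lemma 2:** For every large prime $P$ there are

- distinct primes $N_u\ne P$, which tend to infinity with $P$;
- step functions $s(\nu)\in\{1,\dots,S\}$ and $u_1(\nu),\dots,u_q(\nu)\in\Lambda$ on $\mathbb T$;
- sets $\mathcal T_{ks}\subset\mathbb Z^m$ of a common size $T$, for $1\le k\le q$ and $1\le s\le S$,

with the following properties as $P\to\infty$.

(i) For each $(k,s)$, the combs $E_u(z)$ with $u\in\Lambda$ and $z\in\mathcal T_{ks}$ are disjoint. On $E_u(z)$ we have $s(\nu)=s$ and $u_k(\nu)=u$.

(ii) Each of these combs has measure $|E_u(z)|=(1+o(1))\,p_u/(ST)$.

(iii) For uniform $\nu$, the law of $(u_1(\nu),\dots,u_q(\nu))$ tends to that of $(u_1,\dots,u_q)$.

*Proof: Step 1: labels.* Cut $\{0,\dots,P-1\}$ into consecutive runs of length $\lfloor\sqrt P\rfloor$, the last possibly shorter. Independently for each run, draw a uniform label in $\{1,\dots,S\}$, an independent copy of $(u_1,\dots,u_q)$, and offsets $o_k$ that are uniform modulo $|\lambda_{u_k}|$.

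A point $\nu$ will receive the labels of the run containing $\lfloor PN\nu\rfloor\bmod P$. This residue is uniform whatever $N$ is. So (iii) holds in probability, by the law of large numbers.

*Step 2: counting.* Fix $(k,s)$. Let $\Omega_u$ consist of those $\omega\in\{0,\dots,P-1\}$ whose run has label $s$ and $u_k=u$, and which satisfy $\omega\equiv o_k\pmod{|\lambda_u|}$. Each $\omega$ lies in $\Omega_u$ with probability $\rho_u=p_u/(S|\lambda_u|)$. Put

$$\rho=\prod_u\rho_u,\qquad D_u=P^{m-1}\rho/\rho_u .$$

Call $z\in\mathbb F_P^m$ *admissible* if $u\cdot z\in\Omega_u$ for every $u\in\Lambda$. Let $n_u(\omega)$ count the admissible $z$ with $u\cdot z=\omega$.

For uniform $z$ and distinct $u,w\in\Lambda$, the residue $(u-w)\cdot z$ is uniform. So the residues $w\cdot z$, $w\in\Lambda$, lie in distinct runs for all but a fraction $O(P^{-1/2})$ of the vectors $z$.

Next let $(z,z')$ be uniform subject to $u\cdot z=u\cdot z'$. Each of $z,z'$ is uniform. Given $z$, each $w\cdot z'$ with $w\ne u$ is also uniform, because $u$ and $w$ are linearly independent modulo a large $P$. So the $2|\Lambda|-1$ residues involved again lie in distinct runs, apart from a fraction $O(P^{-1/2})$ of the pairs.

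Independence of the runs now gives

$$\mathbb E\sum_\omega n_u(\omega)\sim P^m\rho,\qquad\mathbb E\sum_\omega n_u(\omega)^2\sim P^{2m-1}\rho^2/\rho_u,\qquad\mathbb E|\Omega_u|=P\rho_u .$$

Expanding the square, we obtain $\mathbb E\sum_{\omega\in\Omega_u}(n_u(\omega)-D_u)^2=o(P^{2m-1})$. Also $\operatorname{Var}|\Omega_u|\le P^{3/2}$. By the Markov and Cauchy-Schwarz inequalities, we can fix outcomes such that (iii) holds and, for all $k,s,u$,

$$\sum_{\omega\in\Omega_u}|n_u(\omega)-D_u|=o(P^m),\qquad|\Omega_u|\sim P\rho_u. \tag{6}$$

*Step 3: lifting.* By (6), there are $(1+o(1))P^m\rho$ admissible vectors. Deleting $o(P^m)$ of them ensures $n_u(\omega)\le\lceil D_u\rceil$ for all $u,\omega$. Delete also the $O(P^{m-1/2})$ vectors for which some $u\cdot z$ is within $\max_w|\lambda_w|$ of an end of its run. Keep the same number $T\sim P^m\rho$ of vectors for every $(k,s)$.

Since $m\ge2$, we have $D_u\to\infty$. By the prime number theorem, we can choose distinct primes $N_u\ne P$ with $N_u\ge D_u$ and $N_u\sim D_u$.

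For each $(k,s)$ and each $u$, give the retained vectors residues $\eta_u(z)$ modulo $N_u$, in such a way that vectors with the same value of $u\cdot z$ in $\mathbb F_P$ get different residues. For large $P$, the vector $u$ is nonzero modulo $N_u$. The Chinese remainder theorem therefore lifts each retained $z$ to an integer vector with

$$u\cdot z\equiv\eta_u(z)\pmod{N_u}\qquad\text{for every }u\in\Lambda.$$

These lifts form $\mathcal T_{ks}$.

After scaling by $PN$ and reducing modulo $P$, each tooth of $E_u(z)$ lies inside the run of $u\cdot z$. This gives the labels in (i). If teeth of $E_u(z)$ and $E_w(z')$ meet, the labels show that $w=u$. Their starting points $j,j'$ can be taken to differ by less than $|\lambda_u|$. Their residues modulo $P$ lie in one run and are congruent modulo $|\lambda_u|$, so $j=j'$. Then $u\cdot z\equiv u\cdot z'\pmod{PN_u}$, which forces $z=z'$. This proves (i).

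Finally, a comb has $N/N_u$ teeth, so

$$|E_u(z)|=\frac{|\lambda_u|}{PN_u}\sim\frac{|\lambda_u|\rho_u}{P^m\rho}\sim\frac{p_u}{ST}.$$

This proves (ii). ∎

### C. Sampling a template

We need a standard property of chirps.

**Lemma 3:** Fix $0<|c|\le1/2$, and let $I$ be the interval with endpoints $0$ and $c$. Put

$$G_h(\nu)=h^{-1/2}\sum_{n=0}^{h-1}e\Big(\frac{cn^2}{2h}-n\nu\Big).$$

As $h\to\infty$, we have $|G_h|\to|c|^{-1/2}1_I$ in $L^4(\mathbb T)$ and $\|G_h\|_\infty^2=O(\log h)$.

*Proof:* The coefficient of $e(-\ell\nu)$ in $|G_h|^2$ is $h^{-1}\sum_ne(c(2n\ell+\ell^2)/(2h))$, summed over $0\le n,n+\ell<h$. For fixed $\ell$, it tends to $\int_0^1e(c\ell y)\,dy$, which is the corresponding coefficient of $1_I/|c|$. For $0<|\ell|<h$, summing the geometric series bounds it by

$$\frac1{h|\sin(\pi c\ell/h)|}\le\frac1{2|c\ell|}.$$

This gives the uniform bound. By dominated convergence and Parseval's identity, it also gives $|G_h|^2\to1_I/|c|$ in $L^2$. Now use $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$. ∎

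Let $\mathbf F$ be a template for which $\Lambda=\{u:\mathbf f_u\mathbf A\ne\mathbf 0\}$ is nonempty. Let $(u_1,\dots,u_q)$ be a random vector as in Section III-B, and define

$$\boldsymbol\xi_u=\frac{\mathbf f_u\mathbf A}{\sqrt{p_u}},\qquad\boldsymbol\Gamma=\frac1q\sum_{k=1}^q\boldsymbol\xi_{u_k}^H\boldsymbol\xi_{u_k}. \tag{7}$$

Note that $\mathbb E\boldsymbol\Gamma=\mathbf A^H\mathbf R_{\mathbf F}\mathbf A$. The next lemma bounds the sidelobe energy by the variance of $\boldsymbol\Gamma$.

**Lemma 4:** Let $0\le\sigma_0<1$. If $\sigma_0>0$, let $\mathbf R_0$ be represented by a measure on silent rows. Assume either

$$q\ge2\ \text{ and }\ \delta<\frac1q+\frac{\sigma_0}{q(q-1)},\qquad\text{or}\qquad q=1\ \text{ and }\ \sigma_0=0.$$

For every $\varepsilon>0$ there are $\mathbf Y_L\in(\operatorname{conv}\mathcal U)^{L\times M}$, for all large $L$, with

$$\mathbf R(\mathbf Y_L)\to(1-\sigma_0)\mathbf R_{\mathbf F}+\sigma_0\mathbf R_0,\qquad\limsup_{L\to\infty}J_{\delta L}(\mathbf Y_L)\le\mathbb E\|\boldsymbol\Gamma-\mathbb E\boldsymbol\Gamma\|^2+\varepsilon .$$

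*Proof: Step 1: the signal.* If $q=1$, take $S=1$. Otherwise choose $S$ so that

$$\delta+\frac1S<\frac1q+\frac{\sigma_0}{q(q-1)}=\frac{1-\sigma_0}q+\frac{\sigma_0}{q-1}. \tag{8}$$

Choose $v\in\mathbb Z^m$ so that the integers $\lambda_u=u\cdot v$ are nonzero and distinct over all frequencies of $\mathbf F$. For each $w\in\Lambda$, choose $v_w\in\mathbb Z^m$ with $w\cdot v_w=0$ and $u\cdot v_w\ne0$ for all other $u\in\Lambda$. This is possible because, by pairwise independence, only finitely many proper subspaces of $w^\perp$ are excluded.

Apply Lemma 2 with a large prime $P$, and let $h=\lfloor(1-\sigma_0)L/(qST)\rfloor$. The *segment* of $z$ consists of the $h$ rows $\mathbf F(t_z(n))$, where

$$t_z(n)=\frac{n}{PN}\,z+\sum_{w\in\Lambda}\frac{n^2}{N_w}\,v_w+\frac{n^2}{2PNh}\,v,\qquad0\le n<h. \tag{9}$$

*Slot* $(k,s)$ is the concatenation of the segments of all $z\in\mathcal T_{ks}$. *Pulse* $k$ consists of the slots $(k,1),\dots,(k,S)$ in this order, and has length $L_0=STh$.

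Form $\mathbf Y_L$ from the $q$ pulses, with a gap of $\lfloor\sigma_0L/(q-1)\rfloor$ rows between consecutive ones. Fill the gaps with silent rows in proportions whose covariance tends to $\mathbf R_0$. Pad the end with zero rows, whose number is bounded for fixed $P$.

*Step 2: the covariance.* For distinct frequencies $u,u'$ of $\mathbf F$, the sequence $e((u'-u)\cdot t_z(n))$ is a fixed sequence of period $PN$ times a chirp with $c=(\lambda_{u'}-\lambda_u)/(PN)\ne0$. Expand the periodic factor into tones. The uniform bound in Lemma 3 shows that the average over $0\le n<h$ tends to zero. So the covariance of every segment tends to $\mathbf R_{\mathbf F}$, which proves the first claim.

*Step 3: the spectrum of a slot.* Let $u\in\Lambda$. The term $w=u$ of (9) does not contribute to $u\cdot t_z(n)$. For $w\ne u$ and large $P$, the odd prime $N_w$ does not divide $u\cdot v_w$. By the modulus of the quadratic Gauss sum, $e((u\cdot v_w)n^2/N_w)$ is a combination of all $N_w$ tones $e(in/N_w)$, with coefficients of modulus $N_w^{-1/2}$. Multiplying these expansions and using the Chinese remainder theorem, we get

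$$e(u\cdot t_z(n))=\sqrt{\frac{N_u}N}\sum_{\substack{j\bmod PN\\ j\equiv u\cdot z\ (\mathrm{mod}\ PN_u)}}\chi_j\,e\Big(\frac{jn}{PN}+\frac{\lambda_un^2}{2PNh}\Big),\qquad|\chi_j|=1 .$$

By Lemma 3, each term fills one tooth of $E_u(z)$, and the teeth are disjoint. Therefore, as $h\to\infty$,

$$L_0^{-1/2}\Big|\sum_{n=0}^{h-1}e(u\cdot t_z(n)-n\nu)\Big|\to\big(ST|E_u(z)|\big)^{-1/2}\,1_{E_u(z)}(\nu)\quad\text{in }L^4 .$$

By (ii), the constant on the right tends to $p_u^{-1/2}$ as $P\to\infty$.

Let $\mathbf y_n$ be the rows of $\mathbf Y_L$, and put

$$\mathbf Z_{ks}(\nu)=L_0^{-1/2}\sum_{n\in\text{slot }(k,s)}\mathbf y_n\mathbf A\,e(-n\nu).$$

The position of a segment affects only the phase of its transform. For each $k$, by (i) and (ii), the combs of all the slots are disjoint and cover a set whose measure tends to one. Hence there are functions $\phi_{ks}$ of modulus one such that

$$\lim_{P\to\infty}\limsup_{L\to\infty}\big\|\mathbf Z_{ks}-\phi_{ks}\,1_{\{s(\nu)=s\}}\,\boldsymbol\xi_{u_k(\nu)}\big\|_4=0. \tag{10}$$

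*Step 4: the sidelobes.* Every row outside the pulses satisfies $\mathbf y_n\mathbf A=\mathbf 0$, so

$$\mathbf C_\ell=\frac{L_0}L\sum_{k,s,k',s'}\int\mathbf Z_{ks}^H\mathbf Z_{k's'}\,e(\ell\nu)\,d\nu .$$

A slot has length at most $L/S$. By (8), for large $L$, rows of slots $(k,s)$ and $(k',s)$ with $k\ne k'$ are more than $\delta L$ apart. The corresponding terms vanish for $|\ell|\le\delta L$.

Let $q\boldsymbol\Psi(\nu)$ be the sum of all the other products $\mathbf Z_{ks}^H\mathbf Z_{k's'}$. Since $qL_0\le L$, Bessel's inequality gives

$$J_{\delta L}(\mathbf Y_L)\le\int\|\boldsymbol\Psi(\nu)-\mathbb E\boldsymbol\Gamma\|^2d\nu. \tag{11}$$

The main terms in (10) are bounded independently of $P$, and they have disjoint supports for different $s$. By Hölder's inequality,

$$\lim_{P\to\infty}\limsup_{L\to\infty}\Big\|\boldsymbol\Psi-\frac1q\sum_k\boldsymbol\xi_{u_k(\nu)}^H\boldsymbol\xi_{u_k(\nu)}\Big\|_2=0 .$$

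By (iii), the right side of (11) therefore approaches $\mathbb E\|\boldsymbol\Gamma-\mathbb E\boldsymbol\Gamma\|^2$ in this iterated limit. Fixing $P$ large enough completes the proof. ∎

### D. Rounding and completion of the proofs

**Lemma 5:** Let $\mathbf Y\in(\operatorname{conv}\mathcal U)^{L\times M}$ and $\eta=M-\operatorname{tr}\mathbf R(\mathbf Y)$. There is $\mathbf X\in\mathcal U^{L\times M}$ with

$$\sum_{\ell\in\mathbb Z}\Big\|\sum_n\big(\mathbf x_n^H\mathbf x_{n+\ell}-\mathbf y_n^H\mathbf y_{n+\ell}\big)\Big\|^2\le22M\eta L^2 .$$

In particular, $\|\mathbf R(\mathbf X)-\mathbf R(\mathbf Y)\|$ and $|J_d(\mathbf X)^{1/2}-J_d(\mathbf Y)^{1/2}|$ are $O(\sqrt\eta)$, uniformly in $L$ and $d$.

*Proof:* Choose independent rows $\mathbf x_n\in\mathcal U^M$ with means $\mathbf y_n$, and put $\mathbf e_n=\mathbf x_n-\mathbf y_n$. Then $\mathbb E\|\mathbf e_n\|^2\le M$ and $\sum_n\mathbb E\|\mathbf e_n\|^2=\eta L$.

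For $\ell\ne0$, the inner sum splits into the sums of $\mathbf e_n^H\mathbf y_{n+\ell}$, of $\mathbf y_n^H\mathbf e_{n+\ell}$ and of $\mathbf e_n^H\mathbf e_{n+\ell}$. Each has uncorrelated terms of mean zero, and so has mean square at most $M\eta L$. All nonzero lags together contribute at most $2L\cdot9M\eta L$ in expectation.

At $\ell=0$, the norm is at most $2\sqrt{LM}\,\|\mathbf X-\mathbf Y\|$, which contributes at most $4M\eta L^2$. Some outcome does not exceed the expectation. ∎

It remains to choose the random vector in (7). Take the templates of Lemma 1 and put

$$\tau=\sum_u\|\mathbf f_u\mathbf W\|^2,\qquad p_u=\|\mathbf f_u\mathbf W\|^2/\tau,\qquad\Pi_u=\Pi(\mathbf f_u\mathbf W).$$

Since $\mathbf V$ has full row rank, $p_u>0$ exactly on $\Lambda$. Along the sequence of templates, $\tau\to r$, and the law of $\Pi_u$ under $(p_u)$ tends weakly to $\gamma$. On a compact metric space, weak convergence implies convergence in Wasserstein distance. So $u$ can be coupled with a projector $\Pi$ of law $\gamma$ in such a way that $\mathbb E\|\Pi_u-\Pi\|^2\to0$.

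For $q\le r$, let $\Pi^{(1)},\dots,\Pi^{(q)}$ be the projectors of the first $q$ rows of a Haar-distributed $r\times r$ unitary matrix. Each has law $\gamma$. Draw $u_k$ from the conditional law of $u$ given $\Pi=\Pi^{(k)}$. Then every $u_k$ has law $(p_u)$. Since $\boldsymbol\xi_u^H\boldsymbol\xi_u=\tau\mathbf V^H\Pi_u\mathbf V$, we obtain

$$\mathbb E\Big\|\boldsymbol\Gamma-\frac rq\mathbf V^H\Big(\sum_{k=1}^q\Pi^{(k)}\Big)\mathbf V\Big\|^2\to0. \tag{12}$$

*Proof of Theorem 1(a):* If $r=0$, then $\mathbf R$ is realized by silent rows and all sidelobes vanish. If $r\ge2$, split a measure attaining $\sigma$ into its silent and non-silent parts. This gives

$$\mathbf R=(1-\sigma_0)\mathbf R_1+\sigma_0\mathbf R_0,\qquad\sigma_0=\sigma,$$

where $\mathbf R_1\in\mathcal C$ and $\mathbf A^H\mathbf R_1\mathbf A$ has rank $r$. If $r=1$, take $\sigma_0=0$ and $\mathbf R_1=\mathbf R$.

Use the templates for $\mathbf R_1$ and the coupling above with $q=r$. Then $\sum_k\Pi^{(k)}=\mathbf I_r$, so the variance of $\boldsymbol\Gamma$ tends to zero by (12). Also $\operatorname{tr}\mathbf R_{\mathbf F}\to M$, so the limiting value of $\eta$ in Lemma 5 tends to zero.

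Given $\varepsilon>0$, fix a template far enough along the sequence and apply Lemmas 4 and 5. For all large $L$, this gives $\mathbf X\in\mathcal U^{L\times M}$ with $\|\mathbf R(\mathbf X)-\mathbf R\|\le\varepsilon$ and $J_{\delta L}(\mathbf X)\le\varepsilon$. Let $\varepsilon$ decrease to zero slowly with $L$. ∎

*Proof of the upper bounds in Theorem 2:* The case $\mathbf C=\mathbf 0$ was just covered. Otherwise use the templates for $\mathbf R$, with $\sigma_0=0$.

For (a), take $q=1$ and $p_u$ proportional to $\|\mathbf f_u\mathbf A\|^2$. Then $\|\boldsymbol\Gamma\|=\operatorname{tr}\mathbf A^H\mathbf R_{\mathbf F}\mathbf A$ for every outcome, so the variance of $\boldsymbol\Gamma$ tends to $(\operatorname{tr}\mathbf C)^2-\|\mathbf C\|^2$.

For (b), use the coupling above with the given $q$. The comparison matrix in (12) is $Kc/q$ times a projector of rank $q$. So the variance of $\boldsymbol\Gamma$ tends to $K^2c^2/q-Kc^2$.

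In both cases, Lemmas 4 and 5 finish the proof as before. ∎

## IV. EXAMPLES

### A. Two directions

The experiments in [5] use $K=2$. By the Corollary, for every desired pattern, all positive weights and every fixed $\delta<1/2$, the normalized optimum tends to $b^*$. For a covariance with $r=2$, the exact threshold is $(1+\sigma)/2$.

For comparison, draw the rows independently from a representing measure, with independent uniform global phases. For $\delta\le1$, direct computation gives $\mathbb EJ_{\delta L}\to(2\delta-\delta^2)(\operatorname{tr}\mathbf C)^2$. Below the threshold, Theorem 1 removes this entire leading term without changing the limiting covariance.

### B. All directions

Take $\mathbf A=\mathbf I_M$, so that $J_d\to0$ controls every pair of directions. No row is silent. For $\operatorname{rank}\mathbf R\ge2$ we obtain

$$\delta^*(\mathbf R)=\frac1{\operatorname{rank}\mathbf R}.$$

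Thus every nonsingular $\mathbf R\in\mathcal C$ has the same threshold $1/M$ as orthogonal waveforms.

### C. Omnidirectional transmission

Let $\mathbf R=\mathbf I_M$, let the phases be continuous, and let $\mathbf A$ consist of $K\ge2$ distinct columns of the $M\times M$ Fourier matrix with unimodular entries. Every row satisfies $\|\mathbf x\mathbf A\|^2\le M^2$, while the mean of this quantity is $KM$. Hence $\sigma\le1-K/M$. The uniform measure on the conjugate transposes of the $M$ Fourier columns attains this bound. Therefore

$$\delta^*(\mathbf I_M)=\frac{M-1}{M(K-1)}.$$

For $M=8$ and $K=2$, the threshold is $7/8$. Silent rows can thus widen the window well beyond $L/K$.

## V. CONCLUDING REMARKS

We have found the threshold on $d/L$ at which a feasible constant modulus covariance becomes incompatible with negligible sidelobe energy. Apart from the silent fraction, it depends only on the rank of the covariance at the directions of interest. The converse applies to any compact set of rows, so even signals with an arbitrary fixed peak-power limit cannot pass $1/(r-1)$. For a covariance in $\mathcal C$ with $r\ge2$, the constant modulus constraint therefore costs at most a factor $r/(r-1)$ in the window.

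The construction uses very long signals and is not proposed as a design algorithm. It makes the sidelobe energy $o(L^2)$, rather than exactly zero. We have not settled the binary alphabet, the endpoint $\delta=\delta^*$, or the exact cost between the threshold and the full window.
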